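\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Xbar}{\overline{X}}
\newcommand{\Xhat}{\widehat{X}}
\newcommand{\Mhat}{\widehat{M}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}

\title{The price of anisotropy in empirical Bernstein\\ confidence sequences for matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Closed-form empirical Bernstein confidence sequences (CSs) for $d\times d$ symmetric matrices use one radius for all directions, set by the top eigenvalue of a variance matrix $V_t$. We determine, up to absolute constants, the dimension factor needed to use the whole matrix instead. For observations with eigenvalues in $[0,1]$ and drifting conditional means, we give a closed-form CS of Loewner intervals whose halfwidth is a multiple of a regularized $V_t^{1/2}/t$. It has an iterated logarithm rate and no condition number, but the usual $\log d$ becomes $\sqrt d$. If eigenvalues below $\|V_t\|/k$ are rounded up, where $1\le k\le d$, it becomes $\sqrt k\log(ed)/\log(ek)$. We prove a matching lower bound for every $k$. It holds for intervals with any center and for iid data at a single sample size $n$, provided $d\ge33$ and $n\ge 3d\log(10d)$. In particular, the matrix bound of Chugg and Ramdas becomes invalid in high dimension if the top eigenvalue in its formula is replaced by the variance matrix itself.
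\end{abstract}

\section{Introduction}

Let $(X_t)_{t\ge1}$ be a stream of symmetric $d\times d$ random matrices with eigenvalues in $[0,1]$, and let $M_t=t^{-1}\sum_{i\le t}\E[X_i\mid X_1,\dots,X_{i-1}]$. We study confidence sequences (CSs) for $(M_t)$ made of \emph{bands}, meaning intervals in the Loewner order:
\[
[\Mhat\pm W]:=\{M:\ \Mhat-W\preceq M\preceq \Mhat+W\}.
\]
The center $\Mhat_t$ and the halfwidth $W_t\succeq0$ are computed from the first $t$ observations, and we require
\begin{equation}
P\big(M_t\in[\Mhat_t\pm W_t]\text{ for all }t\ge1\big)\ge1-\alpha .
\end{equation}
A band is the natural closed-form confidence set for a matrix. Its two endpoints can be passed through any monotone map of matrices, such as an eigenvalue, an inverse or a Schur complement.

An empirical Bernstein CS sets its width using a predictable guess $\Xhat_i$ of each observation and a variance statistic such as
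\[
V_t=\sum_{i\le t}(X_i-\Xhat_i)^2 .
\]
Chugg and Ramdas~\cite{CR} recently gave a closed-form scalar CS of this type and extended it to matrices. Their supermartingale carries a whole variance matrix, but they reduce it to its top eigenvalue before applying the scalar formula. The resulting band is isotropic, so the quietest direction gets the width of the noisiest.

Their formula makes sense for a matrix argument. Evaluating it at the variance matrix would give each eigendirection a width matched to its own variance. This article asks whether such an improvement is possible and what it costs.

\paragraph{Main results.}
It is possible, and the cost is polynomial in the dimension. Let $K\in[1,\infty]$ specify how much of the spectrum the band resolves, so that eigenvalues below $\|V_t\|/K$ are effectively rounded up to that level. Define
\begin{equation}\label{eq:Gamma}
\Gamma(d,K):=\sqrt{k}\;\frac{\log(ed)}{\log(ek)},\qquad k=\min\{K,d\}.
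\end{equation}
Theorem~\ref{thm:cs} gives a CS centered at the sample mean $\Xbar_t$ whose halfwidth is, up to an absolute constant,
\begin{equation}\label{eq:intro}
\frac1t\sqrt{\Gamma(d,K)+\log\frac1\alpha+\log\log(e+\|V_t\|)}\;
\left(V_t+\Big(\frac{\|V_t\|}{K}+\log\frac{5d}{\alpha}\Big)I\right)^{1/2}.
\end{equation}
At $K=1$ the band is essentially isotropic and $\Gamma=\log(ed)$. At $K=\infty$ it follows the whole spectrum and $\Gamma=\sqrt d$.

Theorem~\ref{thm:lower} and Corollary~\ref{cor:form} show that $\Gamma(d,K)$ has the optimal order for every $K$, when $d\ge33$ and the sample size is at least $3d\log(10d)$. The lower bound allows any center and uses only iid data at one sample size. Drift and continuous monitoring therefore add nothing to the order of the dimension factor. Table~\ref{tab} compares these widths with earlier ones.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
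\begin{tabular}{c|c|c}
\emph{Band} & \emph{Setting} & $t\,\times$ \emph{halfwidth}\\\hline
\cite[Thm 5.2]{CR} & drifting mean & $\sqrt{\log(d/\alpha)+\log t}\;\|V_t\|^{1/2}I$\\
Matrix Chebyshev~\cite{AW} & iid, fixed $t$, variance $\Sigma$ known & $\sqrt{d/\alpha}\;(t\Sigma)^{1/2}$\\
Thm~\ref{thm:cs}, $K=1$ & drifting mean & $\sqrt{\log(ed/\alpha)+\log\log t}\;\|V_t\|^{1/2}I$\\
Thm~\ref{thm:cs}, $K=\infty$ & drifting mean & $\sqrt{\sqrt d+\log(1/\alpha)+\log\log t}\;V_t^{1/2}$
\end{tabular}
\caption{Halfwidths, omitting constants and additive regularization. The first row uses a variant of $V_t$, described in Section~\ref{sec:sota}.}
\label{tab}
\end{table}

The cost comes from the off-diagonal blocks of the error, which couple eigendirections of very different variance. The usual trace-exponential supermartingale is tuned to one variance level. We use a supermartingale that normalizes rows and columns at two different levels, and then stitch over pairs of levels. The worst pairs have variance ratio about $\min\{K,d\}$, and the lower bound is built from one such pair.

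\paragraph{Contributions.}
\begin{enumerate}
\item We prove a self-normalized inequality for Brownian matrix martingales with separate row and column scales (Proposition~\ref{prop:two}).
\item We derive the closed-form CS~\eqref{eq:intro} for bounded matrices with a drifting mean, simultaneously for all $K$ (Theorem~\ref{thm:cs}).
\item We show that, on an explicit iid family, no valid band can be narrow on two given subspaces at once (Proposition~\ref{prop:product}). This yields the optimality of $\Gamma(d,K)$.
\end{enumerate}
The results concern orders of magnitude. We have not optimized the absolute constants, and we make no claim about numerical performance.

\paragraph{Outline.}
After recalling existing bounds, we develop the supermartingale in Section~\ref{sec:nsm} and present the CS in Section~\ref{sec:cs}. Section~\ref{sec:lower} gives the lower bound. Further related work is in Appendix~\ref{app:related}, and the longer proofs are in Appendix~\ref{app:proofs}.

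\subsection{State-of-the-art matrix bounds}\label{sec:sota}

Let $\psi_E(x)=-\log(1-x)-x$ and $V_t^\psi=\sum_{i\le t}\psi_E(|X_i-\Xhat_i|)$. After an initial waiting time, \cite[Theorem 5.2]{CR} bounds the top eigenvalue of $\Xbar_t-M_t$ by
\begin{equation}\label{eq:CR}
\frac2t\sqrt{U_t\Big(\log\frac d\alpha+\frac12\log(2U_t)+O(1)\Big)},\qquad U_t=u_0+\|V_t^\psi\|.
\end{equation}
Here $u_0>0$ is a tuning constant, and the $O(1)$ term is bounded in terms of $u_0$. Applying the bound also to $I-X_t$ gives an isotropic band. The matrix empirical Bernstein bounds of Wang and Ramdas~\cite{WR} are isotropic too. For isotropic bands, the factor $\log t$ can be reduced to $\log\log t$ by the stitching method of Howard et al.~\cite{H21}, so the case $K=1$ of~\eqref{eq:intro} is not new.

Two kinds of anisotropic bounds are available. The first is the matrix Chebyshev inequality of Ahlswede and Winter~\cite{AW}, whose approach was made time-uniform in~\cite{WRpsd}. For iid data with a known invertible variance $\Sigma$, it gives the halfwidth $\sqrt{d/(\alpha t)}\,\Sigma^{1/2}$.

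The second is affine in the variance. For each fixed $\xi\in(0,1]$, the supermartingale of~\cite{CR} gives a CS with
\[
tW_t=\xi V_t^\psi+\xi^{-1}\log(2d/\alpha)\,I .
\]
Intersecting these over a grid of $\xi$ bounds $t|x^\top(\Xbar_t-M_t)x|$ by $(1+x^\top V^\psi_tx)^{1/2}$ times logarithmic factors, for every unit vector $x$. That intersection is not a band, so our lower bound does not apply to it. Nor does it imply~\eqref{eq:intro}, because $x^\top V^{1/2}x$ can be arbitrarily smaller than $(x^\top Vx)^{1/2}$, even when $d=2$.

\subsection{Notation and conventions}

Let $\calX_d$ be the set of real symmetric $d\times d$ matrices with $0\preceq X\preceq I$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norm and $|x|$ for the Euclidean norm of a vector. Functions of symmetric matrices act on eigenvalues. The statement $\pm A\preceq W$ means $-W\preceq A\preceq W$. We often use that $0\preceq A\preceq A'$ implies $A^{1/2}\preceq (A')^{1/2}$~\cite{Bhatia}.

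Predictability and the conditional expectation $\E_{t-1}$ refer to the filtration generated by $(X_t)$. The symbols $c,C,C_1$ denote positive absolute constants, and $c,C$ may change between occurrences. Ville's inequality says that a nonnegative supermartingale started at $\Lambda$ ever reaches $x$ with probability at most $\Lambda/x$.

\section{A two-scale supermartingale}\label{sec:nsm}

We first work in continuous time, where the second-order calculations are exact. Let $B$ be a one-dimensional Brownian motion, and let $H$ be a bounded, progressively measurable process of symmetric $d\times d$ matrices. Put
\[
Z_s=\int_0^sH\,dB,\qquad Q_s=\int_0^sH^2 ,
\]
where integrals without a differential are with respect to time. For two variance levels $a\ge b>0$, define
\begin{equation}\label{eq:Y}
F_s=(I+Q_s/a)^{-1},\qquad G_s=(I+Q_s/b)^{-1},\qquad Y_s=F_s^{1/2}Z_sG_s^{1/2}.
\end{equation}
Roughly, $Y_s$ keeps the rows of $Z_s$ whose variance is at most $a$ and the columns whose variance is at most $b$. The eigenvectors of $Q_s$ are random and may rotate over time.

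Noise increases the singular values of $Y$, while the growth of $Q$ shrinks them from both sides. The following scalar inequality divides the increase between rows and columns. Its parameter $\eta$ moves the burden toward the columns, where the shrinkage is stronger.

\begin{lemma}\label{lem:split}
Let $p\ge3$, $\eta\ge1$ and $R=1+2p/\log(e\eta)$. For all $x,y\ge0$,
\[
q(x,y):=\frac{x^{p-1}-y^{p-1}}{x-y}\le R\,(x^{p-2}+\eta y^{p-2}),
\]
where $q(x,x)=(p-1)x^{p-2}$.
\end{lemma}
\begin{proof}
Suppose first that $x^{p-2}\le\sqrt{e\eta}\,y^{p-2}$. The mean value theorem gives $q\le p\sqrt{e\eta}\,y^{p-2}$. Since $\log z\le2\sqrt z/e$, we have $\sqrt{e\eta}\le2\eta/\log(e\eta)$, and so $q\le R\eta y^{p-2}$. Otherwise $y/x<e^{-h}$ with $h=\log(e\eta)/(2(p-2))$. Then
\[
q\le \frac{x^{p-2}}{1-e^{-h}}\le\Big(1+\frac1h\Big)x^{p-2}\le Rx^{p-2}.\qedhere
\]
\end{proof}

After this split, the increase that shrinkage does not cancel has a bound that no longer involves $Z$.

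\begin{lemma}\label{lem:ito}
With $p,\eta,R$ as in Lemma~\ref{lem:split}, set
\[
g=\frac p2\Big[R^{p/2}a^{p/2-1}\tr(G^{p/2}H^2)+(R\eta)^{p/2}b^{p/2-1}\tr(F^{p/2}HGH)\Big].
\]
If $\int_0^\infty g\le\Lambda$ almost surely for a constant $\Lambda$, then $(\|Y_s\|_p^p)_{s\ge0}$ is bounded above by a nonnegative supermartingale with initial value $\Lambda$.
\end{lemma}

The proof is in Appendix~\ref{app:ito}. Both traces have bounded time integrals, whatever the process $H$. Suitable choices of $p$ and $\eta$ then bound $\|Y_s\|$ in terms of
\begin{equation}\label{eq:chi}
\chi(\kappa):=\begin{cases}\sqrt\kappa\,\log(ed)/\log(e\kappa),&1\le\kappa\le d,\\[2pt] \sqrt d\,(d/\kappa)^{1/6},&\kappa>d.\end{cases}
\end{equation}
Note that $\Gamma(d,K)=\chi(\min\{K,d\})$.

\begin{proposition}\label{prop:two}
Suppose that the filtration is generated by $B$. For all $a\ge b>0$ and $\ell>0$, with probability at least $1-e^{-\ell}$,
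\[
\sup_{s\ge0}\|Y_s\|\le15\,(ab)^{1/4}\sqrt{\chi(a/b)}+\sqrt{2b\ell}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:two}. When $a=b$, the first term has the familiar order $\sqrt{a\log(ed)}$. The logarithm weakens as the levels separate, and it is gone at $a/b=d$. The confidence term involves only the smaller level $b$.

\section{An anisotropic empirical Bernstein CS}\label{sec:cs}

For $U\succ0$, the inequality $\pm Z\preceq\beta U^{1/2}$ is equivalent to $\|U^{-1/4}ZU^{-1/4}\|\le\beta$. When $U$ is a regularized $Q_s$, this normalization divides the block between levels $a$ and $b$ by $(ab)^{1/4}$. Proposition~\ref{prop:two} leaves a multiple of
\[
\sqrt{\chi(a/b)}+(b/a)^{1/4}\sqrt\ell .
\]
Both terms are summable over dyadic ratios $a/b$, so the number of occupied levels does not enter the sum. Embedding the observations in a Brownian martingale gives our CS.

To state it, put $L=\log(5d/\alpha)$. For $A\succeq0$ and $K\in[1,\infty]$, define
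\begin{equation}\label{eq:W}
\calW_K(A):=\sqrt{\Gamma(d,K)+L+\log\log(e+\|A\|)}\;\Big(A+\big(\|A\|/K+L\big)I\Big)^{1/2}.
\end{equation}

\begin{theorem}\label{thm:cs}
There is an absolute constant $C$ with the following property. Let $d\ge1$ and $\alpha\in(0,1)$. Let $(X_t)$ be any random sequence in $\calX_d$, let $(\Xhat_t)$ be any predictable sequence in $\calX_d$, and set $V_t=\sum_{i\le t}(X_i-\Xhat_i)^2$. With probability at least $1-\alpha$, for all $t\ge1$ and all $K\in[1,\infty]$,
\[
M_t\in\Big[\Xbar_t\pm\frac Ct\,\calW_K(V_t)\Big].
\]
\end{theorem}

The proof is in Appendix~\ref{app:cs}. Since $\Gamma(d,K)\ge0.8\log(ed)$, we have $L\le3\Gamma(d,K)+\log(1/\alpha)$, which gives~\eqref{eq:intro}. One event covers every $K$, so $K$ may be chosen after looking at the data. Because $V_t\preceq2V_t^\psi$, the theorem also holds with the statistic of~\cite{CR} in place of $V_t$.

\subsection{Asymptotic width}

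Suppose that the data are iid with mean $M$ and variance $\Sigma=\E(X-M)^2\ne0$. Take any predictor with $\Xhat_t\to M$ almost surely, such as the running mean. The strong law gives $V_t/t\to\Sigma$. For fixed $d$ and $\alpha$, the halfwidth $W_t=C\calW_\infty(V_t)/t$ therefore satisfies
\[
\sqrt{\frac t{\log\log t}}\;W_t\longrightarrow C\,\Sigma^{1/2}\quad\text{almost surely}.
\]
As in~\cite{CR}, the limit has no factor depending on $\alpha$ or $d$. Here it retains the whole variance matrix. The limit does, however, hide the term $\sqrt d$, which dominates $\log\log t$ for a very long time. We show next that this term is necessary.

\section{A matching lower bound}\label{sec:lower}

Fix integers $r\ge1$, $N\ge8r$, $d\ge\binom{N+1}r$ and a sample size $n\ge N$. Label $\binom N{r-1}+\binom Nr=\binom{N+1}r$ coordinate vectors $e_T$ of $\mathbb R^d$ by the subsets $T\subseteq\{1,\dots,N\}$ of size $r-1$ or $r$. Let $\calH_1$ and $\calH_2$ be the spans of those with $|T|=r-1$ and $|T|=r$, respectively. For $j\le N$, set
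\[
E_j=\sum_{|T|=r-1,\ j\notin T}\big(e_Te_{T\cup\{j\}}^\top+e_{T\cup\{j\}}e_T^\top\big).
\]
This is the adjacency matrix of a matching. Thus $\|E_j\|=1$, and $E_j^2$ is the projection onto the matched coordinates.

Let $\lambda=\sqrt{N/(16n)}$. For $\theta\in\{\pm1\}^N$, let $P_\theta$ be the law of
\[
X=\tfrac12(I+\varepsilon E_J)\in\calX_d ,
\]
where $J$ is uniform on $\{1,\dots,N\}$ and $\varepsilon$ is a random sign with $\E[\varepsilon\mid J]=\lambda\theta_J$. The mean of $P_\theta$ is
\[
M_\theta=\frac I2+\frac\lambda{2N}\sum_j\theta_jE_j .
\]
The matrix $\Sigma_0:=\E(X-I/2)^2=(4N)^{-1}\sum_jE_j^2$ dominates the variance and does not depend on $\theta$. Its eigenvalues are
\begin{equation}\label{eq:Sigma0}
\frac{N-r+1}{4N}\ \text{ on }\calH_1,\qquad \frac r{4N}\ \text{ on }\calH_2,\qquad 0\ \text{ elsewhere}.
\end{equation}

Write $\omega_i(W)=\max\{x^\top Wx:x\in\calH_i,\ |x|=1\}$ for the largest halfwidth of a band on $\calH_i$. The variance on $\calH_2$ shrinks as $N$ grows. The next result shows that the product of the two halfwidths cannot shrink with it.

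\begin{proposition}\label{prop:product}
For every band $[\Mhat\pm W]$ computed from $n$ iid observations, there is a $\theta$ such that
\[
P_\theta^{\,n}\Big(M_\theta\in[\Mhat\pm W]\ \text{ and }\ \omega_1(W)\,\omega_2(W)<\frac r{512\,n}\Big)\le e^{-N/32}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:product}. The simplest case is $r=1$ and $N=d-1$. Then $\calH_1$ is one hub coordinate, and each observation perturbs the entry linking it to one of $d-1$ leaves. The standard deviation on the leaves is $\sqrt{d-1}$ times smaller than on the hub. Still, $\omega_1\omega_2$ must be at least of order $1/n$, whereas the halfwidth $\beta(\Sigma_0/n)^{1/2}$ gives a product of order $\beta^2/(n\sqrt d)$. This forces $\beta^2\ge c\sqrt d$.

Choosing $N/r$ of order $k$, and $r$ as large as the dimension allows, gives the whole curve~\eqref{eq:Gamma}.

\begin{theorem}\label{thm:lower}
Let $d\ge33$, $k\in[1,d]$ and $n\ge d$. One can choose $r$ and $N$ so that $1/5\le\|\Sigma_0\|\le1/4$ and the following holds. For every band $[\Mhat\pm W]$ computed from $n$ iid observations, there is a $\theta$ such that
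\[
P_\theta^{\,n}\bigg(M_\theta\in[\Mhat\pm W]\ \text{ and }\ W\preceq\frac1{150}\sqrt{\frac{\Gamma(d,k)}n}\,\Big(\Sigma_0+\frac Ik\Big)^{1/2}\bigg)\le e^{-\max\{1,\,k/33\}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The theorem places no restriction on how the band is computed. For bands shaped like those of Theorem~\ref{thm:cs}, it has the following consequence.

\begin{corollary}\label{cor:form}
Let $d\ge33$, $n\ge3d\log(10d)$ and $K\in[1,\infty]$, and compute $V_n$ with $\Xhat_i=I/2$. Let $\beta>0$ and $\rho\in[0,n/d]$ be nonrandom. Suppose that a band with any center and with halfwidth
\[
W\preceq\frac\beta n\Big(V_n+\big(\|V_n\|/K+\rho\big)I\Big)^{1/2}
\]
covers the mean with probability at least $1/2$ for iid data from every law on $\calX_d$. Then $\beta^2\ge\Gamma(d,K)/45000$.
\end{corollary}
\begin{proof}
Use the family of Theorem~\ref{thm:lower} with $k=\min\{K,d\}$. If $n_j$ observations have $J=j$, then $V_n=\frac14\sum_jn_jE_j^2$. By Chernoff's bound, $\max_jn_j\le2n/N$ except with probability $Ne^{-n/(3N)}\le1/10$. On that event $V_n\preceq2n\Sigma_0$. Since also $\|V_n\|\le n/4$ and $\rho\le n/k$,
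\[
W\preceq\beta\sqrt{2/n}\,(\Sigma_0+I/k)^{1/2}.
\]
If $2\beta^2\le\Gamma(d,K)/150^2$, the coverage under some $P_\theta$ is therefore at most $e^{-1}+1/10<1/2$.
\end{proof}

The other two terms under the scalar root in~\eqref{eq:intro} are classical. For intervals centered at $\Xbar_t$, they are required already at $d=1$ by the central limit theorem and the law of the iterated logarithm.

We can now return to~\eqref{eq:CR}. Fix $u_0$ and $\alpha$, take $\Xhat_i=I/2$, and evaluate the formula at the matrix $u_0I+V_n^\psi$. Since $\psi_E(x)\le x^2$ on $[0,1/2]$, we have $V_n^\psi\preceq V_n$. The resulting halfwidth has the form in Corollary~\ref{cor:form}, with $K=\infty$, $\rho=u_0$ and $\beta^2=O(\log(dn))$. Hence, for large $d$ and each sample size
\[
3d\log(10d)\le n\le e^{c\sqrt d},
\]
its coverage is below $1/2$ for some iid law. The reduction to the top eigenvalue in~\cite{CR} cannot simply be dropped.

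\section{Summary}

We have identified, up to absolute constants, the dimension factor paid by a confidence band that follows the spectrum of the empirical variance. It moves from $\log d$ for an isotropic band to $\sqrt d$ for a fully anisotropic one, along the curve $\sqrt k\log(ed)/\log(ek)$. The upper bound holds uniformly in time for bounded matrices with a drifting mean. The lower bound holds for iid data at a fixed sample size.

Two questions remain. One is to find a version of Theorem~\ref{thm:cs} with constants small enough for practice. The other is to replace $d$ by an effective dimension of $V_t$, which would extend the result to operators on a Hilbert space.

{\small
\begin{thebibliography}{99}
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{AW} R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory}, 48, 2002.
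\bibitem{Assouad} P. Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris}, 296, 1983.
\bibitem{Bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BD} M. Bou\'e and P. Dupuis. A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.}, 26, 1998.
\bibitem{CR} B. Chugg and A. Ramdas. Closed-form empirical Bernstein confidence sequences for scalars and matrices. arXiv:2512.21300, 2025.
\bibitem{dG} V. de la Pe\~na and E. Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{FRS} D. Foster, A. Rakhlin and K. Sridharan. Online learning: sufficient statistics and the Burkholder method. \emph{COLT}, 2018.
\bibitem{GKS} V. Gupta, T. Koren and Y. Singer. Shampoo: preconditioned stochastic tensor optimization. \emph{ICML}, 2018.
\bibitem{H20} S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. \emph{Probab. Surveys}, 17, 2020.
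\bibitem{H21} S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.}, 49, 2021.
\bibitem{Janz} D. Janz. Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874, 2026.
\bibitem{LW} T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.}, 10, 1982.
\bibitem{Lehec} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49, 2013.
\bibitem{LS} A. Lewis and H. Sendov. Twice differentiable spectral functions. \emph{SIAM J. Matrix Anal. Appl.}, 23, 2001.
\bibitem{LT} Y.-H. Li and W.-F. Tseng. Regret lower bound for online learning of quantum states with logarithmic loss, with applications to quantum state tomography and confidence sequences for matrix means. arXiv:2610.21273, 2026.
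\bibitem{MR} D. Martinez-Taboada and A. Ramdas. Intrinsic-dimension empirical Bernstein inequalities for bounded self-adjoint operators. arXiv:2605.15278, 2026.
\bibitem{T11} J. Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.}, 16, 2011.
\bibitem{T15} J. Tropp. Second-order matrix concentration inequalities. arXiv:1504.05919, 2015.
\bibitem{T26} J. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365, 2026.
\bibitem{WRpsd} H. Wang and A. Ramdas. Positive semidefinite matrix supermartingales. arXiv:2401.15567, 2024.
\bibitem{WR} H. Wang and A. Ramdas. Sharp matrix empirical Bernstein inequalities. arXiv:2411.09516, 2024.
\bibitem{WEM} A. Wein, A. El Alaoui and C. Moore. The Kikuchi hierarchy and tensor PCA. \emph{FOCS}, 2019.
\bibitem{WWR} J. Whitehouse, Z. S. Wu and A. Ramdas. Time-uniform self-normalized concentration for vector-valued processes. \emph{Ann. Appl. Probab.}, 2025.
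\end{thebibliography}}

\appendix

\section{Related Work}\label{app:related}

Time-uniform matrix concentration is usually based on the trace-exponential supermartingale~\cite{T11,H20}, and empirical versions appear in~\cite{WR,CR}. Recent refinements replace $d$ by an intrinsic dimension~\cite{MR} or compare with a Gaussian model~\cite{T26}. These results concern extreme eigenvalues. Li and Tseng~\cite{LT} construct CSs for a constant matrix mean from a regret bound of order $d^2\log t$. Their sets are defined implicitly and are not bands. The closest results stated in the Loewner order are those of~\cite{AW,WRpsd}. We are not aware of an earlier determination of the dimension factor for bands proportional to $V_t^{1/2}$.

For vector martingales, self-normalized bounds involve a log-determinant or a condition number~\cite{APS,WWR,Janz}. An example of Lai and Wei~\cite{LW} shows that such a logarithm cannot be avoided in general. Theorem~\ref{thm:cs} escapes it because a band normalizes by a fourth root on each side. The same normalization appears in the Shampoo optimizer~\cite{GKS}.

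Several ingredients of our proofs are borrowed. Bounding the Hessian of a Schatten norm by divided differences is a standard route to the noncommutative Khintchine inequality; see~\cite{T15}. Potentials depending on a matrix sum and its variance are used in~\cite{FRS}. The change of drift in Appendix~\ref{app:two} is the argument of F\"ollmer and of Bou\'e and Dupuis; see~\cite{BD,Lehec}. Stitching follows~\cite{H21}, and symmetrization by a tangent sequence is classical~\cite{dG}. The lower bound uses a hypercube of alternatives in the manner of Assouad~\cite{Assouad}. Its matrices are the raising and lowering operators of the Boolean lattice, which are close relatives of Kikuchi matrices~\cite{WEM}.

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:ito}}\label{app:ito}

We use the Daleckii--Krein formula~\cite{Bhatia,LS}. If $\varphi\in C^2(\mathbb R)$, then $A\mapsto\tr\varphi(A)$ is $C^2$ on symmetric matrices. If $A$ has eigenvalues $z_\mu$ and orthonormal eigenvectors $f_\mu$, the second derivative in the direction $A'$ is
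\[
\sum_{\mu,\nu}\frac{\varphi'(z_\mu)-\varphi'(z_\nu)}{z_\mu-z_\nu}\,(f_\mu^\top A'f_\nu)^2,
\]
where the quotient is $\varphi''(z_\mu)$ if $z_\mu=z_\nu$. With $\varphi(z)=|z|^p$ we have
\[
\|Y\|_p^p=\frac12\tr\varphi\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},
\]
so It\^o's formula applies to $\|Y_s\|_p^p$. We bound its drift at a fixed time. Let $Y=\sum_{j\le d}\sigma_ju_jv_j^\top$ be a singular value decomposition, and put
\[
D=F^{1/2}HG^{1/2},\qquad D_{jl}=u_j^\top Dv_l,\qquad x_j=HF^{1/2}u_j,\qquad y_l=HG^{1/2}v_l .
\]

\emph{The second-order term.} The martingale part of $dY$ is $D\,dB$. The block matrix above has eigenvalues $\pm\sigma_j$ and eigenvectors $(u_j,\pm v_j)/\sqrt2$. In this basis, the block matrix built from $D$ has the four entries $(\pm D_{jl}\pm D_{lj})/2$ for each pair $(j,l)$.

The divided difference of $\varphi'$ equals $p\,q(\sigma_j,\sigma_l)$ for eigenvalues of equal sign. For opposite signs it is
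\[
p\,\frac{\sigma_j^{p-1}+\sigma_l^{p-1}}{\sigma_j+\sigma_l}\le p\max\{\sigma_j,\sigma_l\}^{p-2}\le p\,q(\sigma_j,\sigma_l),
\]
and it vanishes if $\sigma_j=\sigma_l=0$. The It\^o correction is therefore at most $\frac p2\sum_{j,l}q(\sigma_j,\sigma_l)D_{jl}^2$. Now $\sum_lD_{jl}^2=x_j^\top Gx_j$ and $\sum_jD_{jl}^2=y_l^\top Fy_l$. By Lemma~\ref{lem:split}, the correction is at most
\begin{equation}\label{eq:push}
\frac p2\sum_jR\sigma_j^{p-2}\,x_j^\top Gx_j+\frac p2\sum_lR\eta\,\sigma_l^{p-2}\,y_l^\top Fy_l .
\end{equation}

\emph{The first-order terms.} The gradient of $\|Y\|_p^p$ is $p\sum_j\sigma_j^{p-1}u_jv_j^\top$. Write $\Phi=F^{1/2}$, and use a dot for the time derivative. The change in $F$ contributes $\dot\Phi\Phi^{-1}Y$ to the drift of $Y$. Since
\[
\dot\Phi\Phi^{-1}+\Phi^{-1}\dot\Phi=\Phi^{-1}\dot F\Phi^{-1}=-\Phi H^2\Phi/a,
\]
its contribution to the drift of $\|Y\|_p^p$ is
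\[
p\sum_j\sigma_j^p\,u_j^\top\dot\Phi\Phi^{-1}u_j=-\frac p{2a}\sum_j\sigma_j^p|x_j|^2 .
\]
By transposition, the change in $G$ contributes $-\frac p{2b}\sum_l\sigma_l^p|y_l|^2$.

\emph{The total.} Adding~\eqref{eq:push}, the drift is at most
\[
\frac p2\sum_jx_j^\top\Big(R\sigma_j^{p-2}G-\frac{\sigma_j^p}aI\Big)x_j+\frac p2\sum_ly_l^\top\Big(R\eta\,\sigma_l^{p-2}F-\frac{\sigma_l^p}bI\Big)y_l .
\]
For $z,\sigma\ge0$ we have $z\sigma^{p-2}-\sigma^p/a\le z^{p/2}a^{p/2-1}$, because the left side is negative unless $\sigma^2\le az$. Apply this to the eigenvalues of $RG$, and its analogue with $b$ to those of $R\eta F$. Since $\sum_jx_jx_j^\top=HFH\preceq H^2$ and $\sum_ly_ly_l^\top=HGH$, the drift is at most $g$.

As $g\ge0$, it follows that $0\le\|Y_s\|_p^p\le\Lambda+\mathcal M_s$ for a continuous local martingale $\mathcal M$ started at zero. A nonnegative local martingale is a supermartingale, which proves the lemma.\qed

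\subsection{Proof of Proposition~\ref{prop:two}}\label{app:two}

Put $\kappa=a/b$ and $m=15(ab)^{1/4}\sqrt{\chi(\kappa)}$.

\emph{Step 1: the mean.} We show that
\begin{equation}\label{eq:mean}
\E\sup_s\|Y_s\|\le m
\end{equation}
for any filtration in which $B$ is a Brownian motion. The time derivative of $\tr G^{p/2-1}$ is $-b^{-1}(p/2-1)\tr(G^{p/2}H^2)$, and similarly for $F$. Hence, for $p\ge3$,
\begin{equation}\label{eq:budget}
\int_0^\infty\tr(G^{p/2}H^2)\le2bd,\qquad\int_0^\infty\tr(F^{p/2}H^2)\le2ad .
\end{equation}

If $\kappa\le d$, take $p=3\log(ed)$ and $\eta=\kappa$. Using $G\preceq I$ and~\eqref{eq:budget},
\[
\int_0^\infty g\le pd\,(Ra)^{p/2}(\kappa^{-1}+\kappa)\le2pd^2(Ra)^{p/2}=:\Lambda .
\]
Here $(2pd^2)^{1/p}\le6^{1/3}e^{2/3}<3.6$. Also $R\le7\log(ed)/\log(e\kappa)$, so $Ra\le7\sqrt{ab}\,\chi(\kappa)$. Thus $\Lambda^{1/p}\le2m/3$.

If $\kappa>d$, take $p=3$ and $\eta=1$, so that $R=7$. Every $z\ge0$ satisfies $z\le\kappa^{-1}+\kappa^{1/2}z^{3/2}$. Applying this to $G$ and using $F\preceq I$,
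\[
\tr(F^{3/2}HGH)\le\kappa^{-1}\tr(F^{3/2}H^2)+\kappa^{1/2}\tr(G^{3/2}H^2).
\]
By~\eqref{eq:budget},
\[
\int_0^\infty g\le3\cdot7^{3/2}d\,\big(a^{1/2}b+b^{3/2}+a^{1/2}b\big)\le9\cdot7^{3/2}a^{1/2}bd=:\Lambda .
\]
Since $(a^{1/2}bd)^{1/3}=(ab)^{1/4}\sqrt{\chi(\kappa)}$, we again have $\Lambda^{1/p}\le2m/3$.

In both cases, Lemma~\ref{lem:ito} and Ville's inequality give $P(\sup_s\|Y_s\|>x)\le\Lambda/x^p$. Integrating yields $\E\sup_s\|Y_s\|\le\frac p{p-1}\Lambda^{1/p}\le m$.

\emph{Step 2: the tail.} Fix $\xi>0$ and $s_0<\infty$, and let $f=\min\{s_0,\sup_{s\le s_0}\|Y_s\|\}$. Define $P'$ by $dP'/dP=e^{\xi f}/\E e^{\xi f}$. This density is bounded above and away from zero. By martingale representation, it equals $\exp(\int\nu\,dB-\frac12\int\nu^2)$ for a progressively measurable $\nu$ supported on $[0,s_0]$, and $\int\nu^2$ is integrable under both measures. By Girsanov's theorem, $B'_s=B_s-\int_0^s\nu$ is a Brownian motion under $P'$. Taking the $P'$-expectation of the log-density gives
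\begin{equation}\label{eq:entropy}
\log\E e^{\xi f}=\xi\,\E'f-\frac12\E'\!\int\nu^2 .
\end{equation}

Write $Z_s=Z'_s+\int_0^s\nu H$ with $Z'_s=\int_0^sH\,dB'$. Define $Y'$ from $Z'$ as in~\eqref{eq:Y}, with the same $Q$. For a unit vector $v$ and $z=G_s^{1/2}v$, Cauchy--Schwarz gives
\[
\Big|F_s^{1/2}\Big(\int_0^s\nu H\Big)z\Big|^2\le\Big(\int\nu^2\Big)\,z^\top Q_sz\le b\int\nu^2 .
\]
Thus $f\le\sup_s\|Y'_s\|+(b\int\nu^2)^{1/2}$. Applying~\eqref{eq:mean} under $P'$ in~\eqref{eq:entropy},
\[
\log\E e^{\xi f}\le\xi m+\sup_{x\ge0}\big(\xi\sqrt b\,x-x^2/2\big)=\xi m+\xi^2b/2 .
\]
Let $s_0\to\infty$, and apply Markov's inequality with $\xi=\sqrt{2\ell/b}$.\qed

\subsection{Proof of Theorem~\ref{thm:cs}}\label{app:cs}

Set $\delta=\alpha/5$, so that $L=\log(d/\delta)$. We first prove the continuous-time version.

\begin{lemma}\label{lem:cont}
In the setting of Proposition~\ref{prop:two}, with probability at least $1-\delta$, we have $\pm Z_s\preceq C_1\calW_K(Q_s)$ for all $s\ge0$ and $K\in[1,\infty]$.
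\end{lemma}
\begin{proof}
For all integers $0\le i\le j$, apply Proposition~\ref{prop:two} with $a=2^j$, $b=2^i$ and $\ell_j=\log(1/\delta)+3\log(j+2)$. The total failure probability is at most $\delta\sum_{j\ge0}(j+1)(j+2)^{-3}<\delta$. Work on the event that none of these bounds fails, and fix $s$ and $K$. Put
\[
\rho=1+\|Q_s\|/K,\quad U=Q_s+\rho I,\quad j_0=\lceil\log_2\rho\rceil,\quad j_1=\lceil\log_2(1+\|Q_s\|)\rceil .
\]
Then $0\le j_0\le j_1$ and $2^{j_1-j_0}\le2K$. Let $\Pi_{j_0}$ be the spectral projection of $Q_s$ on $[0,2^{j_0}]$. For $j_0<j\le j_1$, let $\Pi_j$ be its spectral projection on $(2^{j-1},2^j]$. These projections sum to $I$. On the range of $\Pi_j$ we have $Q_s\preceq2^jI$ and $U\succeq2^{j-1}I$.

Let $\widetilde Z=U^{-1/4}Z_sU^{-1/4}$. For $j_0\le i\le j\le j_1$, let $h=j-i$, and let $Y_s$ be taken at levels $(2^j,2^i)$. Then
\[
\|\Pi_j\widetilde Z\Pi_i\|\le2^{3/2}\,2^{-(i+j)/4}\|Y_s\|\le45\sqrt{\chi(2^h)}+3\cdot2^{-h/4}\sqrt{2\ell_{j_1}} .
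\]
For fixed $h$, these blocks have mutually orthogonal row spaces and mutually orthogonal column spaces. The norm of their sum is therefore the largest of their norms. Summing over $h$ and including the transposed blocks,
\begin{equation}\label{eq:sum}
\|\widetilde Z\|\le90\sum_{h\ge0:\,2^h\le2K}\sqrt{\chi(2^h)}+C\sqrt{\ell_{j_1}} .
\end{equation}

Let $k=\min\{K,d\}$. For $1\le\kappa\le k$ we have $\chi(\kappa)\le\chi(k)\sqrt{\kappa/k}\,\log(ek/\kappa)$. So the terms with $2^h\le k$ sum to at most $C\sqrt{\chi(k)}$. If $K\ge d$, the remaining terms equal $\sqrt{\chi(d)}\,(d/2^h)^{1/12}$ and form a geometric series. If $K<d$, one term remains, with $k<2^h\le2k$, and it satisfies $\chi(2^h)\le\sqrt2\,\chi(k)$. In either case the sum in~\eqref{eq:sum} is at most $C\sqrt{\Gamma(d,K)}$.

Finally, $\ell_{j_1}\le C(L+\log\log(e+\|Q_s\|))$ and $L\ge1$. The claim follows from $\pm Z_s\preceq\|\widetilde Z\|\,U^{1/2}$.
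\end{proof}

We need two more facts. The first is a consequence of Lieb's concavity theorem~\cite{T11,H20}. Let $(\Xi_i)$ be adapted and $(\Psi_i)$ predictable sequences of symmetric matrices for some filtration $(\mathcal G_i)$, with $\E[e^{\Xi_i}\mid\mathcal G_{i-1}]\preceq e^{\Psi_i}$. Then $\tr\exp\sum_{i\le t}(\Xi_i-\Psi_i)$ is a nonnegative supermartingale started at $d$. By Ville's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:lieb}
\sum_{i\le t}\Xi_i\preceq\sum_{i\le t}\Psi_i+LI\quad\text{for all }t .
\end{equation}

The second fact is that, for $A,A'\succeq0$,
\begin{equation}\label{eq:mono}
A\preceq4A'+2LI\quad\Longrightarrow\quad\calW_K(A)\preceq4\,\calW_K(A').
\end{equation}
Indeed, the matrix under the root in~\eqref{eq:W} for $A$ is at most five times that for $A'$. Also $e+\|A\|\le(e+\|A'\|)(4+L)$, and $\log(1+\log(4+L))\le L$ because $L\ge\log5$. So the scalar under the root at most doubles, and~\eqref{eq:mono} follows since $\sqrt{10}<4$.

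Now let $m_i=\E_{i-1}X_i$, and define
\[
\Sigma_i=\E_{i-1}(X_i-m_i)^2,\qquad S_t=\sum_{i\le t}(X_i-m_i)=t(\Xbar_t-M_t),\qquad A_t=\sum_{i\le t}\Sigma_i .
\]

\emph{Step 1: embedding.} The theorem depends only on the law of $(X_t)$, so we may construct the sequence from a Brownian motion. Start with $\tau_0=0$, and suppose that $X_1,\dots,X_{i-1}$ have been defined at the stopping time $\tau_{i-1}$.

Set $H=0$ for one unit of time. Use the Brownian increment over that interval to draw two independent matrices $X^+,X^-$ from the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$. Then set $H=X^+-X^-$ until $B$ has moved by $\pm1$. Call the duration of this second phase $\zeta_i$ and its end $\tau_i$. Put $(X_i,X_i')=(X^+,X^-)$ if $B$ moved up, and $(X_i,X_i')=(X^-,X^+)$ otherwise.

Given the past at $\tau_{i-1}$, the matrices $X_i$ and $X_i'$ are independent draws from a law that depends only on $X_1,\dots,X_{i-1}$. Hence $(X_t)$ has the required law. Moreover, given the whole sequence $(X_t)$, the $X_i'$ are independent and keep these laws. With $\Delta_i=X_i-X_i'$ and $S_t'=\sum_{i\le t}(X_i'-m_i)$,
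\[
Z_{\tau_t}=S_t-S_t',\qquad Q_{\tau_t}=\sum_{i\le t}\zeta_i\Delta_i^2 .
\]

The exit time $\zeta_i$ is independent of $\Delta_i^2$ and the past, and $\E e^{\zeta_i/2}=1/\cos1<2$. Since $0\preceq\Delta_i^2\preceq I$, convexity gives $e^{\zeta_i\Delta_i^2/2}\preceq I+(e^{\zeta_i/2}-1)\Delta_i^2$. Its conditional mean at $\tau_{i-1}$ is thus at most $I+2\Sigma_i\preceq e^{2\Sigma_i}$. By~\eqref{eq:lieb}, $Q_{\tau_t}\preceq4A_t+2LI$ for all $t$, with probability at least $1-\delta$. Lemma~\ref{lem:cont} and~\eqref{eq:mono} now show that, with probability at least $1-2\delta$,
\begin{equation}\label{eq:sym}
\pm(S_t-S_t')\preceq4C_1\calW_K(A_t)\quad\text{for all }t\text{ and }K .
\end{equation}

\emph{Step 2: removing $S'$.} Condition on the whole sequence $(X_t)$. The matrices $D_i=X_i'-m_i$ are then independent and centered, with $\sum_{i\le t}\E D_i^2=A_t$. Fix $t$ and a vector $z$, and let $v=\sum_{i\le t}\E(z^\top D_iz)^2$ be the variance of $z^\top S_t'z$. We claim that
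\begin{equation}\label{eq:var}
\sqrt v\le z^\top A_t^{1/2}z .
\end{equation}
Put $\Omega=\sum_{i\le t}\E[(z^\top D_iz)D_i]$. By Cauchy--Schwarz, $|\Omega x|^2\le v\,x^\top A_tx$ for every $x$. So $\Omega^2\preceq vA_t$, and hence $\Omega\preceq|\Omega|\preceq\sqrt v\,A_t^{1/2}$. Since $z^\top\Omega z=v$, this proves~\eqref{eq:var}.

Let $\mathcal B$ be the event that $\pm S_t\preceq(4C_1+1)\calW_K(A_t)$ fails for some $t$ and $K$. It depends only on $(X_t)$. On $\mathcal B$, continuity lets us select measurably a time $t$, a rational $K$, a rational vector $z$ and a sign $\varepsilon$ such that
\[
\varepsilon z^\top S_tz>(4C_1+1)\,z^\top\calW_K(A_t)z .
\]
By~\eqref{eq:var} and Cantelli's inequality, with conditional probability at least $1/2$,
\[
\varepsilon z^\top S_t'z\le z^\top A_t^{1/2}z\le z^\top\calW_K(A_t)z .
\]
When this happens, \eqref{eq:sym} fails. Therefore $P(\mathcal B)\le4\delta$.

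\emph{Step 3: the empirical variance.} Let $R_i=X_i-\Xhat_i$. Then $R_i^2\preceq I$ and $\E_{i-1}R_i^2=\Sigma_i+(m_i-\Xhat_i)^2\succeq\Sigma_i$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
\[
\E_{i-1}e^{-R_i^2}\preceq I-\Sigma_i/2\preceq e^{-\Sigma_i/2}.
\]
By~\eqref{eq:lieb}, $A_t\preceq2V_t+2LI$ for all $t$, with probability at least $1-\delta$. Combine this with Step~2 and~\eqref{eq:mono}. With probability at least $1-5\delta=1-\alpha$, we obtain $\pm S_t\preceq4(4C_1+1)\calW_K(V_t)$ for all $t$ and $K$.\qed

\subsection{Proof of Proposition~\ref{prop:product}}\label{app:product}

We first show that a narrow band cannot contain two distant means. Suppose that $M_\theta$ and $M_{\theta'}$ both lie in $[\Mhat\pm W]$, and that $\theta,\theta'$ differ exactly on a set $\mathcal J$ of size $h\ge N/4$. Then
\[
\Delta:=M_\theta-M_{\theta'}=\frac\lambda N\sum_{j\in\mathcal J}\theta_jE_j\qquad\text{satisfies}\qquad\pm\Delta\preceq2W .
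\]
Polarization gives $x^\top\Delta y\le x^\top Wx+y^\top Wy$ for all $x,y$. Replacing $(x,y)$ by $(sx,y/s)$ and optimizing over $s>0$,
\begin{equation}\label{eq:polar}
x^\top\Delta y\le2\sqrt{x^\top Wx\cdot y^\top Wy}.
\end{equation}

Write $\theta_T=\prod_{j\in T}\theta_j$, and take the unit vectors
\[
x=\binom h{r-1}^{-1/2}\sum_{\substack{T\subseteq\mathcal J\\|T|=r-1}}\theta_Te_T\in\calH_1,\qquad
y=\binom hr^{-1/2}\sum_{\substack{T\subseteq\mathcal J\\|T|=r}}\theta_Te_T\in\calH_2 .
\]
There are $r\binom hr$ pairs $(T,j)$ with $T\subseteq\mathcal J$, $|T|=r-1$ and $j\in\mathcal J\setminus T$. Each has $\theta_T\theta_j\theta_{T\cup\{j\}}=1$. Since $h-r\ge N/8$,
\[
x^\top\Delta y=\frac\lambda N\sqrt{r(h-r+1)}\ge\frac\lambda N\sqrt{\frac{rN}8}=\sqrt{\frac r{128\,n}} .
\]
By~\eqref{eq:polar}, $\omega_1(W)\omega_2(W)\ge r/(512n)$.

Let $\mathcal A_\theta$ be the event in the proposition. For any fixed data, we have shown that the set of $\theta$ for which $\mathcal A_\theta$ occurs has Hamming diameter less than $N/4$. It lies in a Hamming ball of radius $N/4$, so by Hoeffding's inequality it has at most $2^Ne^{-N/8}$ elements.

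Let $\E_0$ denote expectation when the signs $\varepsilon_i$ are unbiased. The likelihood ratio of $P_\theta^{\,n}$ with respect to this law is $\prod_{i\le n}(1+\lambda\theta_{J_i}\varepsilon_i)$. Its second moment is $(1+\lambda^2)^n\le e^{N/16}$. By Cauchy--Schwarz over $\theta$ and the data jointly,
\[
2^{-N}\sum_\theta P_\theta^{\,n}(\mathcal A_\theta)\le\Big(\E_0\,2^{-N}\sum_\theta\mathbf 1_{\mathcal A_\theta}\Big)^{1/2}e^{N/32}\le e^{-N/16}e^{N/32}=e^{-N/32}.
\]
Some $\theta$ does no better than this average.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We choose $r$ and $N$ so that
\begin{equation}\label{eq:choice}
\binom{N+1}r\le d,\qquad N\ge\max\Big\{32,\ 8r,\ \frac{rk}4,\ \frac{32k}{33}\Big\},\qquad \frac{\log(ed)}{\log(ek)}\le20r .
\end{equation}

If $d<100k$, take $r=1$ and $N=d-1$. The first two conditions follow from $d\ge33$ and $k\le d$. The third holds because $\log(ed)\le\log(ek)+\log100\le6\log(ek)$.

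If $d\ge100k$, take $r=\lfloor\log d/\log(100k)\rfloor\ge1$ and $N=\lceil32rk\rceil$. The second condition is immediate. Since $N+1\le34rk$,
\[
\binom{N+1}r\le(34ek)^r\le(100k)^r\le d .
\]
The third condition follows from $r\ge\log d/(2\log(100k))$, together with $\log d\ge\frac12\log(ed)$ and $\log(100k)\le5\log(ek)$.

In both cases $N<d\le n$, so Proposition~\ref{prop:product} applies. By~\eqref{eq:Sigma0}, $7/32\le\|\Sigma_0\|\le1/4$. If $W$ satisfies the upper bound in the theorem, then~\eqref{eq:Sigma0} and~\eqref{eq:choice} give
\[
\omega_1(W)\,\omega_2(W)\le\frac{\Gamma(d,k)}{150^2\,n}\sqrt{\frac14+\frac1k}\sqrt{\frac r{4N}+\frac1k}
\le\frac{20r\sqrt k}{150^2\,n}\sqrt{\frac5{2k}}<\frac r{512\,n}.
\]
The event in the theorem is therefore contained in that of Proposition~\ref{prop:product}. For some $\theta$, its probability is at most $e^{-N/32}\le e^{-\max\{1,\,k/33\}}$.\qed

\end{document}
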